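# AN ELIMINATION APPROACH TO A MULTIFACILITY MINIMAX LOCATION PROBLEM WITH RECTILINEAR DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimax location of $n$ new facilities relative to $m$ existing ones in the rectilinear plane, with nonnegative weights, fixed costs and upper bounds on distances. Ichimori showed that this problem can be solved with $O(n\max(m\log m,n^3))$ arithmetic operations and comparisons. We give a short proof based on two operations on a network: discarding parallel arcs and eliminating a node of small degree. The proof yields the better bound $O(mn+n^3)$, which Ichimori obtained by a separate method when every weight is 0 or 1.

## 1. Introduction

Let old facilities stand at the points $(a_i,b_i)$, $i=1,\dots,m$, and let the points $(x_j,y_j)$, $j=1,\dots,n$, of the new facilities be at our disposal. The rectilinear distances involved are

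$$D_{ij}=|a_i-x_j|+|b_i-y_j|,\qquad D'_{jk}=|x_j-x_k|+|y_j-y_k|\quad (j<k).$$

Given nonnegative weights $w_{ij},v_{jk}$, nonnegative fixed costs $g_{ij},h_{jk}$, and bounds $d_{ij},c_{jk}\in[0,\infty]$, problem (P1) asks for locations that minimize

$$\max\Big\{\max_{i,j}\,(w_{ij}D_{ij}+g_{ij}),\ \max_{j<k}\,(v_{jk}D'_{jk}+h_{jk})\Big\}\tag{1.1}$$

under the constraints

$$D_{ij}\le d_{ij}\ \text{ for all } i,j,\qquad D'_{jk}\le c_{jk}\ \text{ for all } j<k.\tag{1.2}$$

Throughout, time means the number of arithmetic operations and comparisons.

Dearing and Francis [5] treated the case $h_{jk}=0$ by converting it to a network problem. Ichimori [10] proved that (P1) can be solved in time $O(n\max(m\log m,n^3))$. His proof constructs $O(n)$ piecewise linear envelopes, performs a binary search on their breakpoints, and then runs Dijkstra's algorithm at the unknown optimal value by Megiddo's parametric method [13]. For weights 0 and 1 he obtained $O(n\max(m,n^2))$ from an algorithm of Karp and Orlin [11].

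Later, Erkut, Francis and Tamir [8] gave a strongly polynomial algorithm for the corresponding problem on trees, using a parametric search that exploits parallelism. Such searches also give fast algorithms for the related minimum ratio cycle problem [2]. Newton's method is an alternative, but the general iteration bound of [4] grows with the number of arcs and does not directly give Ichimori's bound.

Our aim is a simpler proof of Ichimori's result, by means of a different algorithm. We write (P1) as a network and repeat one rule:

(i) if the network has many arcs, discard at least an eighth of them;

(ii) otherwise, eliminate a node of small degree.

When one node is left, the optimal value can be read off. The time is proportional to the number of arcs that can ever be created, which is $O(mn+n^3)$. The proof needs no envelopes, no search interval, no simulation of an algorithm at an unknown parameter, and no separate treatment of weights 0 and 1. It quotes only two textbook facts:

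- In a network with $q$ nodes and $E$ arcs of nonnegative length, the shortest path lengths from one node can be found in time $O(E+q^2)$ [6].
- A median of $N$ numbers can be found in time $O(N)$ [1].

For Ichimori's general bound, sorting can replace the second fact.

The individual devices are known. The reduction and the use of Dijkstra's algorithm as a feasibility test are adapted from [5, 10]. Pairing lines and testing their median crossing point is due to Megiddo [14] and Dyer [7]. The closest precedent for the overall scheme is the work of Hochbaum and Naor [9] on systems with two variables per inequality, which alternates Fourier–Motzkin elimination with the removal of redundant inequalities. Eliminating a node of small degree is a standard rule for sparse matrices, going back to Markowitz [12]. Saving a logarithm by leaving some comparisons unresolved is in the spirit of Cole [3]. What we add is their combination in (i) and (ii), and the resulting count.

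Section 2 contains the whole proof. Section 3 deduces the result for weights 0 and 1, and Section 4 follows the algorithm on a small instance.

## 2. Reduction of (P1) and Solution Procedure

Let $\lambda_0$ be the largest fixed cost. The objective (1.1) is never below $\lambda_0$, so only values $\lambda\ge\lambda_0$ are considered.

By a *network* we mean a directed graph, with loops and parallel arcs allowed, that has a distinguished node $0$ and satisfies two conditions:

(N1) The length $\ell(\lambda)$ of each arc is a nondecreasing affine function of $\lambda$.

(N2) If neither end of an arc is $0$, its length is nonnegative for $\lambda\ge\lambda_0$.

A *solution at $\lambda$* assigns a real number $z_k$ to each node $k$ so that $z_0=0$ and

$$z_k-z_j\le \ell(\lambda)\qquad\text{for each arc }(j,k),\text{ where }\ell\text{ is its length.}\tag{2.1}$$

We call $\lambda$ *feasible* if there is a solution at $\lambda$. By (N1), any value above a feasible value is feasible.

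To put (P1) in this form, set

$$\alpha_i=a_i+b_i,\quad \beta_i=a_i-b_i,\quad s_j=x_j+y_j,\quad t_j=x_j-y_j.$$

Since $|X|+|Y|=\max(|X+Y|,|X-Y|)$, we have

$$D_{ij}=\max(|s_j-\alpha_i|,|t_j-\beta_i|),\qquad D'_{jk}=\max(|s_j-s_k|,|t_j-t_k|).$$

The requirement that (1.2) hold and (1.1) be at most $\lambda$ is a list of upper bounds $\rho(\lambda)$ on these distances. For $D_{ij}$ the bounds are $d_{ij}$ and $(\lambda-g_{ij})/w_{ij}$. For $D'_{jk}$ they are $c_{jk}$ and $(\lambda-h_{jk})/v_{jk}$. Infinite bounds and zero weights impose nothing for $\lambda\ge\lambda_0$, and we omit the corresponding entries. Each remaining $\rho$ is affine, nondecreasing and nonnegative.

Take node $0$ and one node for each of the variables $s_j,t_j$. Represent the bounds by arcs as follows:

- The inequality $|s_j-\alpha_i|\le\rho$ gives an arc $(0,s_j)$ of length $\rho+\alpha_i$ and an arc $(s_j,0)$ of length $\rho-\alpha_i$.
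- The inequality $|s_j-s_k|\le\rho$ gives arcs $(s_j,s_k)$ and $(s_k,s_j)$, both of length $\rho$.

Do the same with $t$ and $\beta$. The result is a network $G_0$ with $2n+1$ nodes and $O(mn+n^2)$ arcs, and (P1) is equivalent to the following problem.

(P2) Find the least feasible value $\lambda^*$ of $G_0$, and a solution at $\lambda^*$.

In the next three lemmas, $G$ is any network with $q$ nodes and $E$ arcs.

**Lemma 2.1.** For a given $\lambda\ge\lambda_0$, time $O(E+q^2)$ suffices to decide whether $\lambda$ is feasible and, if it is, to find a solution.

*Proof:* Evaluate the lengths at $\lambda$, and choose $M\ge0$ no smaller than any of their absolute values. Set aside the arcs entering $0$, and add an arc $(0,k)$ of length $M$ for every $k\ne0$. Let $P_k$ be the shortest path length from $0$ to $k$ in the resulting graph, with $P_0=0$. Only arcs leaving $0$ can be negative, and each path from $0$ to another node uses exactly one of them. Hence Dijkstra's algorithm finds $P$ if we temporarily add $M$ to their lengths.

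By the triangle inequality, $P$ satisfies (2.1) on all arcs not entering $0$. Suppose that $G$ has a solution $z$. A path from $0$ to $k$ that begins with an added arc has length at least $M$, by (N2). Any other path has length at least $z_k$, by summing (2.1). Thus, for every arc $(k,0)$ of $G$ with length $\ell$,

$$P_k\ge\min(M,z_k)\ge-\ell(\lambda),$$

so $P$ satisfies (2.1) on that arc too. Therefore $\lambda$ is feasible if and only if $P$ is a solution, which can be checked in time $O(E)$. Q.E.D.

**Lemma 2.2.** If $E>2q^2$, then in time $O(E)$ we can delete at least $E/8$ arcs without changing the set of feasible values.

*Proof:* Group the arcs by tail and head, and form as many disjoint pairs as possible within each group. At most $q^2$ arcs are left over, so there are at least $E/4$ pairs. Two affine functions change order at most once. For each pair we can therefore name its lengths $\ell,\ell'$ and compute a number $\theta\ge\lambda_0$ so that

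$$\ell\le\ell'\ \text{ on }[\lambda_0,\theta),\qquad \ell'\le\ell\ \text{ on }[\theta,\infty).$$

(If the order does not change on $[\lambda_0,\infty)$, take $\theta=\lambda_0$.) Let $\mu$ be a median of the numbers $\theta$, and test $\mu$ by Lemma 2.1.

(i) If $\mu$ is feasible, delete $\ell'$ from each pair with $\theta\ge\mu$. For $\lambda<\mu$ the solutions are unchanged, since each deleted inequality follows from its partner. Every $\lambda\ge\mu$ is feasible both before and after the deletion.

(ii) If $\mu$ is infeasible, delete $\ell$ from each pair with $\theta\le\mu$. For $\lambda\ge\mu$ the solutions are unchanged, for the same reason. In particular $\mu$ stays infeasible, so every $\lambda<\mu$ is infeasible both before and after the deletion.

In either case at least half of the pairs lose an arc. The time is $O(E+q^2)=O(E)$. Q.E.D.

**Lemma 2.3.** If $q\ge2$ and $E\le2q^2$, then in time $O(q^2)$ we can remove a node other than $0$, with its arcs, and add at most $16q^2$ arcs, so as to obtain a network with the same feasible values.

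*Proof:* Choose a node $u\ne0$ meeting as few arcs as possible. It meets at most $2E/(q-1)\le 8q$ of them. Loops at $u$ impose nothing, by (N2). Every other arc $(j,u)$ of length $\ell$ gives an upper bound on $z_u$, and every other arc $(u,k)$ of length $\ell'$ gives a lower bound:

$$z_k-\ell'(\lambda)\le z_u\le z_j+\ell(\lambda).$$

A suitable $z_u$ exists if and only if no lower bound exceeds an upper bound, that is,

$$z_k-z_j\le\ell(\lambda)+\ell'(\lambda)\qquad\text{for every such pair of arcs.}$$

Accordingly, add an arc $(j,k)$ of length $\ell+\ell'$ for every such pair, and remove $u$. The numbers of incoming and outgoing arcs have sum at most $8q$, so their product is at most $16q^2$. Condition (N1) is preserved under addition. So is (N2), because if $j,k\ne0$, neither of the two arcs meets $0$. Q.E.D.

The lemmas give the following procedure.

**Algorithm and time complexity**

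S1. Construct $G_0$, and let $G$ be a copy of it. —— $O(mn+n^2)$.

S2. While $G$ has more than one node, apply Lemma 2.2 if $E>2q^2$, and Lemma 2.3 otherwise. —— $O(mn+n^3)$.

S3. Each remaining arc is a loop at $0$ and says $A\lambda+B\ge0$, where $A\ge0$. If some loop has $A=0$ and $B<0$, report that (1.2) is inconsistent and stop. Otherwise let $\lambda^*$ be the largest of $\lambda_0$ and the numbers $-B/A$ with $A>0$. —— $O(1)$ per loop.

S4. Apply Lemma 2.1 to the original network $G_0$ at $\lambda^*$. Output $x_j=(s_j+t_j)/2$ and $y_j=(s_j-t_j)/2$. —— $O(mn+n^2)$.

**Theorem 2.1.** The algorithm finds an optimal solution of (P1), or shows that (1.2) is inconsistent, in time $O(mn+n^3)$. In particular, (P1) can be solved in time $O(n\max(m\log m,n^3))$.

*Proof:* Step S2 preserves the set of feasible values. Hence S3 finds the least feasible value of $G_0$ or detects that there is none, and S4 completes the solution of (P2).

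Lemma 2.3 is used $2n$ times, always with $q\le2n+1$. These uses take time $O(n^3)$ and create $O(n^3)$ arcs. Counting the arcs of $G_0$, only $O(mn+n^3)$ arcs ever exist. Lemma 2.2 spends constant time per arc that it deletes, and an arc is deleted at most once. Thus S2 takes time $O(mn+n^3)$, and this also bounds the other steps. Q.E.D.

**Remark 2.1.** If medians are found by sorting, the time becomes $O((mn+n^3)\log(m+n))$. This is $O(mn\log m)$ when $m>n^2$ and $O(n^4)$ otherwise, so it is still within Ichimori's bound.

**Remark 2.2.** Every length produced in S2 is a sum of at most $2^{2n}$ lengths of $G_0$, counted with repetition. For rational data, all numbers in the computation therefore have polynomially many bits.

## 3. Special Case

Suppose that every $w_{ij}$ and $v_{jk}$ is 0 or 1. In [10] this restriction makes the arc slopes 0 or 1, so that the parametric shortest path algorithm of [11] applies and gives time $O(n\max(m,n^2))$.

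Since $mn+n^3\le 2n\max(m,n^2)$, Theorem 2.1 already contains this result. It also shows that the same bound holds for arbitrary nonnegative weights.

## 4. Numerical Example

Let $m=n=2$, with old facilities at $(0,0)$ and $(12,0)$, and let

$$w_{11}=1,\quad w_{21}=\tfrac12,\quad v_{12}=1,\quad h_{12}=1,\quad d_{11}=7,\quad d_{22}=3.$$

All other weights and fixed costs are zero, and all other distance bounds are infinite. Thus $\lambda_0=1$. The $s$-half and the $t$-half of $G_0$ are identical here, so we run the algorithm on one half and call its nodes $0,1,2$.

| Arcs | Lengths |
|---|---|
| $(0,1)$ | $\lambda,\quad 7,\quad 2\lambda+12$ |
| $(1,0)$ | $\lambda,\quad 7,\quad 2\lambda-12$ |
| $(0,2)$ | $15$ |
| $(2,0)$ | $-9$ |
| $(1,2)$ and $(2,1)$ | $\lambda-1$ |

Initially $E=10\le2q^2=18$, so node 2 is eliminated. Its four arcs are replaced by an arc $(0,1)$ of length $\lambda+14$, an arc $(1,0)$ of length $\lambda-10$, a loop of length $6$ at node 0, and a loop of length $2\lambda-2$ at node 1.

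Now $E=10>2q^2=8$, so Lemma 2.2 applies. The two pairs $\{\lambda,7\}$ have $\theta=7$. The pairs $\{2\lambda+12,\lambda+14\}$ and $\{2\lambda-12,\lambda-10\}$ have $\theta=2$. The median $\mu=2$ is infeasible, since it requires both $z_1\le2$ and $z_1\ge8$. We therefore delete the arcs of lengths $2\lambda+12$ and $2\lambda-12$.

Eight arcs remain, so node 1 is eliminated. Among the resulting loops at node 0, only those of lengths $2\lambda-10$ and $\lambda-3$ are negative at $\lambda_0$. Hence $\lambda^*=5$.

Finally, Lemma 2.1 applied to the original arcs at $\lambda=5$ gives $P_1=5$ and $P_2=9$. The new facilities are placed at $(5,0)$ and $(9,0)$.

## References

[1] Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L. and Tarjan, R. E.: Time Bounds for Selection, *Journal of Computer and System Sciences*, Vol. 7 (1973), 448–461.

[2] Bringmann, K., Hansen, T. D. and Krinninger, S.: Improved Algorithms for Computing the Cycle of Minimum Cost-to-Time Ratio in Directed Graphs, *Proceedings of ICALP 2017*; arXiv:1704.08122.

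[3] Cole, R.: Slowing Down Sorting Networks to Obtain Faster Sorting Algorithms, *Journal of the ACM*, Vol. 34 (1987), 200–208.

[4] Dadush, D., Koh, Z. K., Natura, B. and Végh, L. A.: An Accelerated Newton–Dinkelbach Method and its Application to Two Variables Per Inequality Systems, arXiv:2004.08634.

[5] Dearing, P. M. and Francis, R. L.: A Network Flow Solution to a Multifacility Minimax Location Problem Involving Rectilinear Distances, *Transportation Science*, Vol. 8 (1974), 126–141.

[6] Dijkstra, E. W.: A Note on Two Problems in Connexion with Graphs, *Numerische Mathematik*, Vol. 1 (1959), 269–271.

[7] Dyer, M. E.: Linear Time Algorithms for Two- and Three-Variable Linear Programs, *SIAM Journal on Computing*, Vol. 13 (1984), 31–45.

[8] Erkut, E., Francis, R. L. and Tamir, A.: Distance-Constrained Multifacility Minimax Location Problems on Tree Networks, *Networks*, Vol. 22 (1992), 37–54.

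[9] Hochbaum, D. S. and Naor, J.: Simple and Fast Algorithms for Linear and Integer Programs with Two Variables per Inequality, *SIAM Journal on Computing*, Vol. 23 (1994), 1179–1192.

[10] Ichimori, T.: A Shortest Path Approach to a Multifacility Minimax Location Problem with Rectilinear Distances, *Journal of the Operations Research Society of Japan*, Vol. 28, No. 4 (1985).

[11] Karp, R. M. and Orlin, J. B.: Parametric Shortest Path Algorithms with an Application to Cyclic Staffing, *Discrete Applied Mathematics*, Vol. 3 (1981), 37–45.

[12] Markowitz, H. M.: The Elimination Form of the Inverse and its Application to Linear Programming, *Management Science*, Vol. 3 (1957), 255–269.

[13] Megiddo, N.: Combinatorial Optimization with Rational Objective Functions, *Mathematics of Operations Research*, Vol. 4 (1979), 414–424.

[14] Megiddo, N.: Linear-Time Algorithms for Linear Programming in $R^3$ and Related Problems, *SIAM Journal on Computing*, Vol. 12 (1983), 759–776.
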